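# A SHARP BODE–FANO LAW FOR NEVANLINNA-PICK INTERPOLATION WITH DEGREE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fix scalar Nevanlinna-Pick data, with values not all zero and positive definite Pick matrix, and a pass band consisting of $m$ arcs of the unit circle. We determine, as $N\to\infty$, how small a Schur interpolant of degree at most $N$ can be on the pass band. The optimal level exceeds the classical limit for unrestricted degree by $\Gamma(\Lambda+O(1))e^{-\Lambda}$, where $\Lambda=\pi\sqrt{N/m}$ and $\Gamma$ is computed from the data. This gives the least degree needed to meet a small tolerance up to a bounded additive term, and an explicit choice of spectral zeros attains that accuracy. Conversely, all designs with the optimal exponent have the same limiting distribution of distances from spectral zeros to band edges. The results are applied to sensitivity minimization, maximal power transfer and Bode's RC load.

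## 1. Introduction

This paper concerns a design problem which we call the *band problem with degree constraint*. The data are distinct points $z_0,\dots,z_n$ in the unit disc $\mathbb D$, values $w_0,\dots,w_n$, and a *pass band* $E$. The latter is a proper subset of the unit circle $\mathbb T$ consisting of $m\ge1$ disjoint closed arcs of positive length. Among the functions $S$ which

(i) satisfy $S(z_k)=w_k$ for $k=0,1,\dots,n$,

(ii) are analytic and bounded by one in $\mathbb D$ (Schur functions), and

(iii) are rational of McMillan degree at most $N$,

we wish to minimize the *level* $\varepsilon(S):=\operatorname{ess\,sup}_E|S|$. Let $\varepsilon_N$ be the infimum, and let $\varepsilon_\infty$ be the infimum when (iii) is dropped. *We assume throughout that the $w_k$ are not all zero and that the Pick matrix*

$$P=\left[\frac{1-w_k\bar w_\ell}{1-z_k\bar z_\ell}\right]_{k,\ell=0}^n \tag{1.1}$$

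*is positive definite.* Otherwise either $S=0$ is optimal or there is at most one Schur interpolant.

The number $\varepsilon_\infty$ is classical. It is the gain-bandwidth limit of Bode, Fano, Youla and Helton [2, 7, 20, 11], and in feedback design it quantifies the waterbed effect. The function attaining it has a discontinuous modulus, so no finite circuit or controller realizes it. A designer therefore needs to know $\varepsilon_N$.

Byrnes, Georgiou and Lindquist [4] parameterized the interpolants of degree at most $n$ by their *spectral zeros*, the zeros of $1-SS^*$, where $S^*(z):=\overline{S(1/\bar z)}$. They proposed these zeros as design parameters, and pointed out that no systematic rule was known for choosing them to obtain a desired gain in high order [4, Section 6]. Karlsson, Georgiou and Lindquist [12] approached this question by rational approximation of weights. In circuit theory, the classical Chebyshev designs are known not to be optimal [5]. Convex formulations are available when the transmission zeros are prescribed [3, 13], and certified numerical designs of finite order appear in [6]. To our knowledge, the rate at which $\varepsilon_N$ tends to $\varepsilon_\infty$ has not been determined.

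Our purpose is to prove that, for fixed data and pass band,

$$\varepsilon_N=\varepsilon_\infty+\Gamma\,(\Lambda+O(1))\,e^{-\Lambda},\qquad \Lambda=\pi\sqrt{N/m}, \tag{1.2}$$

with a computable constant $\Gamma>0$. We also give a rule for selecting the spectral zeros. As the tolerance $\varepsilon(S)-\varepsilon_\infty$ tends to zero, the degree of the resulting design exceeds the least possible degree by a bounded amount.

Root-exponential rates go back to Newman [14]. Vyacheslavov [19] found the order of the best $L^p$ rational approximation of the sign function, which suggests the order of magnitude in (1.2) when $m=1$. Stahl [16] found the exact constant for uniform approximation of $x^\alpha$. An estimate of Vyacheslavov's type determines a degree to within $O(\sqrt N)$, and one of Stahl's type to within $o(\sqrt N)$, whereas (1.2) determines it to within $O(1)$.

Our zeros follow the tapered exponential pattern which Trefethen, Nakatsukasa and Weideman [17] describe for poles of rational approximants. That such a pattern is forced in rate-optimal uniform approximation is shown in [21]. Our lower bound combines an averaging of Green functions, in the spirit of Gonchar [10], with a covering-map argument related to that of Alpan and Zinchenko [1].

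Section 2 presents three examples and Section 3 fixes notation. The main results are stated in Section 4. They are proved in Section 5 by solving a one-sided approximation problem. Section 6 describes the design procedure and completes the examples. Three technical proofs are deferred to the appendix.

## 2. Motivating examples

The first two examples are taken from [4], where the exterior of the disc plays the role of $\mathbb D$.

**Example 1: Sensitivity minimization.** Consider a scalar discrete-time plant whose unstable poles and zeros are simple and off the unit circle. The sensitivity functions $\Sigma$ of internally stable loops are the stable rational functions equal to zero at these poles and to one at these zeros. Under the requirement $\|\Sigma\|_\infty\le\alpha$, the function $S(z)=\Sigma(1/z)/\alpha$ is subject to (i) and (ii). Hence $\alpha\varepsilon_N$ is the best attenuation on a given frequency band that a sensitivity function of degree $N$ can provide.

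**Example 2: Maximal power transfer.** A generator feeds a passive load through a lossless two-port. Suppose that the transmission zeros of the load are simple and off the extended imaginary axis. By Youla's theory [20], the realizable reflection coefficients are, after a conformal map, the real Schur functions with prescribed values at these zeros. The power gain is $1-|S|^2$. Thus $1-\varepsilon_N^2$ is the best gain that can be guaranteed on the pass band with a reflection coefficient of degree $N$, and the spectral zeros are the zeros of the gain.

Both examples call for real coefficients. Corollary 4.3 shows that this restriction does not affect (1.2).

**Example 3: Bode's RC load.** For a resistor $R$ shunted by a capacitor $C$, the reflection coefficient $\rho$ obeys Bode's inequality [2, 7]

$$\int_0^\infty\log\frac1{|\rho(i\omega)|}\,d\omega\le\frac{\pi}{RC}. \tag{2.1}$$

Its level on $|\omega|\le\omega_c$ is therefore at least $\rho_\infty:=\exp(-\pi/(RC\omega_c))$. Here the transmission zero lies on the boundary, so the constraint is not of the form (i). Our method covers it nevertheless.

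## 3. Preliminaries and notation

The letters $c$ and $C$ denote positive constants. These, and the constants implied by $O(\cdot)$ and $\asymp$, may depend on the data, the pass band and the weight under discussion, but not on $N$ or $\Lambda$.

Let $\zeta_j=e^{i\theta_j}$, with $\theta_1<\dots<\theta_{2m}<\theta_1+2\pi$, be the *edges* of $E$, numbered so that $E$ consists of the arcs $\theta_{2j-1}\le\theta\le\theta_{2j}$. Let $F$ be the closure of $\mathbb T\setminus E$. The letter $J$ denotes any of the $2m$ open arcs between consecutive edges. The formula

$$s(e^{i\theta})=\prod_{j=1}^m\frac{\sin\frac12(\theta-\theta_{2j-1})}{\sin\frac12(\theta-\theta_{2j})}$$

defines a rational function of degree $m$. It maps each $J\subset E$ onto $(-\infty,0)$ and each $J\subset F$ onto $(0,\infty)$. By counting preimages, $s$ has no critical points on $\mathbb T$, and $E$ and $F$ are the full preimages of the two closed half-axes. On $\mathbb T$ set

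$$\tau:=\log|s|,\qquad \kappa:=d\tau/d\theta,\qquad d\nu:=|d\tau|=|\kappa|\,d\theta .$$

Then $\kappa$ is rational, positive on $E$ and negative on $F$, with simple poles at the edges.

Each arc $J$ is parameterized as $z_J(\tau)$, $\tau\in\mathbb R$, running from an odd edge to an even edge. The point $\tau=0$ divides it into two *half-arcs*. On the two half-arcs adjoining $\zeta_j$ we have $|z-\zeta_j|\asymp e^{-|\tau|}$ and

$$\frac1{|\kappa|}=\frac{e^{-|\tau|}}{d_j}\exp O(e^{-|\tau|}),\qquad d_j:=\prod_{k\ne j}|\zeta_j-\zeta_k|^{(-1)^{j-k}}. \tag{3.1}$$

An *admissible weight* is a rational function $\Psi$ which is nonnegative on $\mathbb T$, finite on $E$ and positive at the edges. It may have poles in the interior of $F$. We put

$$M(\Psi):=\prod_{j=1}^{2m}\left(\frac{\Psi(\zeta_j)}{d_j}\right)^{1/(2m)},\qquad c_j:=\log\frac{\Psi(\zeta_j)}{d_jM(\Psi)}, \tag{3.2}$$

so that $\sum_jc_j=0$. The same formula defines $M(\Psi)=0$ if $\Psi$ vanishes at an edge.

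Next we recall Sarason's form of Pick's theorem [15]. Let $B$ be the Blaschke product with zeros $z_0,\dots,z_n$. The space $\mathcal H(B)=H^2\ominus BH^2$ consists of the functions $q(z)/\prod_k(1-\bar z_kz)$ with $\deg q\le n$. For $f$ analytic in $\mathbb D$, let $T_f$ be the operator on $\mathcal H(B)$ whose adjoint multiplies the Szegő kernel at $z_k$ by $\overline{f(z_k)}$. Then $T_{fg}=T_fT_g$, and

$$\langle T_fx,y\rangle=\langle fx,y\rangle\qquad\text{for } f\in H^2,\ x,y\in\mathcal H(B).$$

The norm $\|T_f\|$ is the minimum of $\|g\|_\infty$ over all $g\in H^\infty$ agreeing with $f$ at the nodes.

For a real bounded function $u$ on $\mathbb T$, let $\hat u\in H^2$ have real part $u$ on $\mathbb T$ and be real at the origin. For $0<\varepsilon\le1$, let $W_\varepsilon$ equal $\varepsilon$ on $E$ and $1$ elsewhere, and let $Q_\varepsilon:=\exp\widehat{\log W_\varepsilon}$ be the corresponding outer function. Let $w$ be any function satisfying (i) and (ii). Then $\varepsilon_\infty$ is the infimum of those $\varepsilon$ for which $\|T_{w/Q_\varepsilon}\|\le1$. This norm is continuous in $\varepsilon$, is less than one at $\varepsilon=1$, and tends to infinity as $\varepsilon\to0$. Hence $0<\varepsilon_\infty<1$, and

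$$T:=T_{w/Q_{\varepsilon_\infty}}$$

has norm one. Let $\mathcal X:=\ker(I-T^*T)$, and define the compact convex set of *dual densities*

$$\mathcal D:=\operatorname{conv}\Big\{|x|^2\ \Big|\ x\in\mathcal X,\ \int_E|x|^2d\theta=1\Big\}. \tag{3.3}$$

These are pseudo-polynomials of the kind used as entropy weights in [4]. If $\dim\mathcal X=1$, then $\mathcal D$ has a single element.

**Lemma 3.1.** *There is a finite Blaschke product $f_0$ such that $Tx=f_0x$ for all $x\in\mathcal X$. Moreover, some element of $\mathcal D$ is strictly positive on $\mathbb T$.*

The proof is given in the appendix.

## 4. A finite-degree Bode–Fano law

Define

$$\Gamma:=4m(1-\varepsilon_\infty^2)\max_{\Psi\in\mathcal D}M(\Psi), \tag{4.1}$$

which is positive by Lemma 3.1. The following results hold under the standing assumptions of Section 1, with the data and the pass band fixed. They are proved in the next section.

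**Theorem 4.1.** *Let $\Lambda=\pi\sqrt{N/m}$. As $N\to\infty$,*

$$\varepsilon_N=\varepsilon_\infty+\Gamma\,(\Lambda+O(1))\,e^{-\Lambda}. \tag{4.2}$$

*Moreover, a level of this form is attained by the interpolants of Section 6. All but a bounded number of their spectral zeros are double zeros at explicitly prescribed points of $F$.*

Increasing $N$ by one multiplies $\Lambda e^{-\Lambda}$ by $1-\pi^2/(2m\Lambda)+O(\Lambda^{-2})$. The relative error $O(1/\Lambda)$ in (4.2) thus corresponds to a bounded change of degree, and we obtain the following.

**Corollary 4.2 (Minimal Degree Theorem).** *For small $\eta>0$, let $\Lambda_\eta$ be the larger root of $\Gamma\Lambda e^{-\Lambda}=\eta$. The least degree of a Schur interpolant with level at most $\varepsilon_\infty+\eta$ is*

$$\frac m{\pi^2}\Lambda_\eta^2+O(1)\qquad\text{as }\eta\to0 .$$

**Corollary 4.3.** *Suppose that $E$ and the set of pairs $(z_k,w_k)$ are invariant under conjugation. Then Theorem 4.1 and Corollary 4.2 remain true for interpolants with real coefficients.*

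The next theorem shows that, to leading order, the designer has no freedom in how the spectral zeros approach the edges. We count all zeros of $1-SS^*$ on the Riemann sphere with multiplicity, so there are at most $2N$ of them.

**Theorem 4.4.** *Let $S_N$ satisfy (i)–(iii), and suppose that $\varepsilon(S_N)-\varepsilon_\infty\le e^{-\Lambda+o(\Lambda)}$. Then, for each edge $\zeta_j$ and each $a\in(0,1)$, the number of spectral zeros of $S_N$ in the disc $|z-\zeta_j|<e^{-a\Lambda}$ is*

$$\big((1-a)^2+o(1)\big)\,N/m .$$

In particular, a design which keeps its spectral zeros away from the edges, or spaces them evenly in the logarithm of the distance to an edge, misses even the exponent in (4.2).

**Theorem 4.5.** *Consider the real rational functions $\rho$ of degree at most $N$ which are analytic and bounded by one in the right half plane and satisfy (2.1). As $N\to\infty$, the infimum of $\max_{|\omega|\le\omega_c}|\rho(i\omega)|$ over this class is*

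$$\rho_\infty+4\pi(1-\rho_\infty^2)\big(\sqrt N+O(1)\big)e^{-\pi\sqrt N}. \tag{4.3}$$

## 5. The one-sided approximation problem

A *minorant* is a rational function $p$, real and finite on $\mathbb T$, with $p\le0$ on $E$ and $p\le1$ on $F$. Its *deficit* is $\delta:=1_F-p$. Let $\sigma$ equal $\varepsilon_\infty$ on $E$ and $1/\varepsilon_\infty$ elsewhere, and set

$$\mathbb J_\Psi(p):=\int_{\mathbb T}\sigma^{-1}\delta\,\Psi\,d\theta .$$

To see why this functional is relevant, write

$$r=\varepsilon^2+(1-\varepsilon^2)p. \tag{5.1}$$

Then $r\le W_\varepsilon^2$ exactly when $p$ is a minorant. In that case, for $\varepsilon\ge\varepsilon_\infty$ near $\varepsilon_\infty$ and any $\Psi\ge0$,

$$\frac12\int_{\mathbb T}\Big(1-\frac r{W_\varepsilon^2}\Big)\Psi\,d\theta=\big(1+O(\varepsilon-\varepsilon_\infty)\big)\frac{1-\varepsilon_\infty^2}{2\varepsilon_\infty}\,\mathbb J_\Psi(p). \tag{5.2}$$

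Up to and including Proposition 5.5, $\Psi$ is any admissible weight and $\varepsilon_\infty$ may be any number in $(0,1)$. We write

$$t:=\Lambda-|\tau|,$$

and $t_0$ denotes a sufficiently large constant.

**Proposition 5.1.** *Every minorant of degree at most $2N$ satisfies*

$$\mathbb J_\Psi(p)\ge8mM(\Psi)(\Lambda-C)e^{-\Lambda},\qquad\Lambda=\pi\sqrt{N/m}.$$

The proof needs two lemmas. Let $g_E(x,b)$ and $\mu_E(x,\cdot)$ be the Green function and the harmonic measure of $\overline{\mathbb C}\setminus E$, with $g_E(x,b)=0$ for $b\in E$. Define $g_F$ and $\mu_F$ likewise. The first lemma gains asymptotically a factor two over the Bernstein–Walsh inequality, and this factor is what makes the constant sharp.

**Lemma 5.2.** *Let $f$ be rational, and finite and nonnegative on $E$. Let $x\notin E$ not be a pole of $f$. Put $A(x)=\int f\,d\mu_E(x,\cdot)$ and $G(x)=\sum_bg_E(x,b)$, summed over the poles of $f$ with multiplicity. Then*

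$$2|f(x)|\le\big(1+e^{G(x)}\big)A(x).$$

*The same holds with $F$ in place of $E$.*

*Proof.* We may assume that $f$ is not constant. Let $\Pi:\mathbb D\to\overline{\mathbb C}\setminus E$ be a universal covering map with $\Pi(0)=x$. Its radial limits lie in $E$ almost everywhere and carry normalized arc length to $\mu_E(x,\cdot)$. The preimages of the poles of $f$ are the zeros of a Blaschke product $\Theta$ with $|\Theta|=e^{-G\circ\Pi}$. (For these standard facts see [8, 18].)

Since $|f|e^{-G}$ is bounded, $(f\circ\Pi)\Theta\in H^\infty$. Hence the mean of $(f\circ\Pi)\Theta^k$ over $\mathbb T$ is $f(x)\Theta(0)^k$ for $k\ge1$. For $|\alpha|<1$ we have $1+2\operatorname{Re}\sum_{k\ge1}\alpha^k\Theta^k\ge0$. Multiplying by $f\circ\Pi\ge0$ and integrating gives

$$A(x)+2\operatorname{Re}\Big\{f(x)\frac{\alpha\Theta(0)}{1-\alpha\Theta(0)}\Big\}\ge0 .$$

This extends to $|\alpha|=1$ by continuity. As $\alpha$ traverses $\mathbb T$, the fraction winds once about the origin, and its modulus is at least $1/(1+e^{G(x)})$. Choose $\alpha$ so that its product with $f(x)$ is real and nonpositive. $\square$

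**Lemma 5.3.** *For every $b$ other than an edge, with $|\arg s(b)|\le\pi$,*

$$\int_Fg_E(x,b)\,d\nu(x)=\pi(\pi-|\arg s(b)|),\qquad\int_Eg_F(x,b)\,d\nu(x)=\pi|\arg s(b)|. \tag{5.3}$$

*Let $k(\tau)=(2\pi\cosh\frac\tau2)^{-1}$, which has integral one. For $f$ and $A$ as in Lemma 5.2 and any bounded function $v\ge0$ of $\tau$,*

$$\int_FvA\,d\nu=\int_E(k*v)f\,d\nu, \tag{5.4}$$

*and the same holds with $E$ and $F$ interchanged.*

The proof is given in the appendix. The two integrals in (5.3) add up to $\pi^2$ wherever $b$ lies. This allows us to treat all pole configurations at once.

*Proof of Proposition 5.1.* We may assume that $\Lambda$ is large and that $\mathbb J_\Psi(p)<\infty$. Put

$$\lambda=2M(\Psi)e^{-\Lambda},\qquad V=\frac{\Psi}{\lambda\kappa},\qquad f_E=-\varepsilon_\infty^{-1}pV,\qquad f_F=-\varepsilon_\infty(1-p)V .$$

Then $f_E\ge0$ on $E$, $f_F\ge0$ on $F$, and $\int_Ef_E\,d\nu+\int_Ff_F\,d\nu=\mathbb J_\Psi(p)/\lambda$. In particular, neither function has a pole on its own set.

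On $F$, let $G$ and $A$ be given by Lemma 5.2 for $f=f_E$. On $E$, let them be given by the same lemma for $f=f_F$. Since $V$ has a fixed number of poles, (5.3) yields

$$\int_{\mathbb T}G\,d\nu\le2\pi^2N+C=2m\Lambda^2+C .$$

By (5.4), $\int_{\mathbb T}A\,d\nu=\mathbb J_\Psi(p)/\lambda$.

Let $v:=e^{-\max(t,t_0)/4}\le\frac12$. Since $v(\tau')\ge v(\tau)e^{-|\tau-\tau'|/4}$, we have $k*v\ge c_0v$ for an absolute constant $c_0>0$. So (5.4) also gives $\int_EvA\,d\nu\ge c_0\int_Fvf_F\,d\nu$. Consequently the nonnegative function

$$\Phi:=G+(1-v)A+c_0vf_F1_F$$

satisfies

$$\int_{\mathbb T}\Phi\,d\nu\le2m\Lambda^2+\mathbb J_\Psi(p)/\lambda+C. \tag{5.5}$$

We now bound $\Phi$ from below where $t\ge t_0$. By (3.1), $|V|\asymp\Psi e^t$. Hence $e^{t/2}\le|V|\le e^{2t}$ there, except on a set lying within distance $e^{-c\Lambda}$ of the zeros and poles of $\Psi$. The $\nu$-integral of $1+\big|\log|V|\big|$ over this exceptional set is $O(1)$. Off it, we claim that

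$$\Phi\ge1+\log(2\sigma|V|)-Ce^{-t/8}. \tag{5.6}$$

Suppose first that $x\in F$ and $1-p(x)\ge e^{-t/8}$. Then $c_0vf_F\ge ce^{t/8}$, and (5.6) holds because $\log|V|\le2t$ and $t_0$ is large.

In all other cases, recalling that $1-p\ge1$ on $E$, we have

$$q:=2|f(x)|\ge2\sigma|V|(1-e^{-t/8})\ge ce^{t/2}.$$

If $A\ge\sqrt q$, then $(1-v)A\ge1+\log q$. If $A<\sqrt q$, then Lemma 5.2 gives $e^G\ge(q/A)(1-q^{-1/2})$, while $(1-v)A-\log A\ge1+\log(1-v)$. In both cases $\Phi\ge1+\log q-Ce^{-t/4}$, which proves (5.6).

On a half-arc adjoining $\zeta_j$, (3.1) and (3.2) show that $\log(2|V|)$ equals $t+c_j$ plus a $\nu$-integrable function independent of $\Lambda$. The integral of $\Phi$ over this half-arc is therefore at least

$$\tfrac12\Lambda^2+(1+c_j+\log\sigma)\Lambda-C .$$

When we sum over the $4m$ half-arcs, the terms $c_j$ and $\log\sigma$ cancel. Comparison with (5.5) gives $\mathbb J_\Psi(p)/\lambda\ge4m\Lambda-C$. $\square$

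We next construct a minorant which attains this bound. Let $\Lambda$ be any large real number. For the arc $J$ running from $\zeta_i$ to $\zeta_j$, choose a smooth function $\ell_J$ on $I_J:=[1-\Lambda-c_i,\ \Lambda+c_j-1]$ with

$$\ell_J(\tau)=\Lambda+c_i+\tau\quad(\tau\le-1),\qquad \ell_J(\tau)=\Lambda+c_j-\tau\quad(\tau\ge1). \tag{5.7}$$

On $[-1,1]$ we require $\ell_J-\Lambda$ and its first four derivatives to be $O(1)$. Let $\varphi_J$ be the primitive of $\ell_J/\pi^2$ which vanishes at the left end of $I_J$. Its value at the right end is

$$n_J=\frac{(\Lambda+c_i)^2+(\Lambda+c_j)^2}{2\pi^2}+O(1).$$

Each edge adjoins one arc of $E$ and one arc of $F$, so the sums of the $n_J$ over $E$ and over $F$ differ by $O(1)$. By adding bounded multiples of a fixed even bump function to the $\ell_J$, we first round each $n_J$ up to a multiple of $m$. We then add the same integer to each $n_J$ with $J\subset F$, so that

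$$\sum_{J\subset E}n_J=\sum_{J\subset F}n_J=\frac{m\Lambda^2}{\pi^2}+O(1). \tag{5.8}$$

Let $x_J(u)$ be the point of $J$ at which $\varphi_J=u$, and define

$$K_0(z):=\gamma\,\frac{\prod_{j=1}^{2m}(z-\zeta_j)\ \prod_{J\subset E}\prod_{k=1}^{n_J-1}(z-x_J(k))^2}{\prod_{J\subset F}\prod_{k=1}^{n_J}\big(z-x_J(k-\frac12)\big)^2}. \tag{5.9}$$

Numerator and denominator have the same degree and all their zeros on $\mathbb T$. We can therefore choose $\arg\gamma$ so that $K_0\le0$ on $E$ and $K_0\ge0$ on $F$. Write $\mathcal R:=t^{-2}+e^{-|\tau|}$.

**Lemma 5.4.** *For a suitable $|\gamma|$ there are numbers $\beta_j=O(1)$ such that, on the half-arc of $J$ adjoining $\zeta_j$ and for $t\ge t_0$,*

$$\begin{aligned}-K_0&=4\sin^2(\pi\varphi_J)\exp\big(-t-c_j+\beta_j+O(\mathcal R)\big)&&\text{if }J\subset E,\\ 1/K_0&=4\cos^2(\pi\varphi_J)\exp\big(-t-c_j-\beta_j+O(\mathcal R)\big)&&\text{if }J\subset F.\end{aligned}$$

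*Moreover, $|K_0|\le C$ at the points of $E$ where $t\le t_0$.*

The proof is given in the appendix. Two factors of bounded degree remove the $\beta_j$ and make the function small on $E$ near the edges. On $\mathbb T$ they are

$$U(z)=\varepsilon_\infty(1+\Psi(z))\sum_{j}\frac{e^{-\beta_j}}{1+\Psi(\zeta_j)}\prod_{k\ne j}\frac{|z-\zeta_k|^2}{|\zeta_j-\zeta_k|^2},\qquad Y=\frac1{1+L^2e^{-2\Lambda}(s+1/s)^2},$$

where $L$ is a large constant. Set

$$K:=K_0UY,\qquad p:=\frac K{1+K}. \tag{5.10}$$

**Proposition 5.5.** *The function $p$ is a minorant of degree at most $2m\Lambda^2/\pi^2+C$, and $p\ge-\varepsilon_\infty^2/2$ on $\mathbb T$. If $\Psi'=h(1+\Psi)$ with $h\ge0$ in $C^1(\mathbb T)$, then*

$$\mathbb J_{\Psi'}(p)\le\Big(4\Lambda M(\Psi)\sum_{j=1}^{2m}\frac{\Psi'(\zeta_j)}{\Psi(\zeta_j)}+C\|h\|_{C^1}\Big)e^{-\Lambda},\qquad\int_{\mathbb T}\delta^2\Psi'\,d\theta\le C\|h\|_{C^1}e^{-\Lambda}.$$

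*Proof.* We have $1+L^2e^{-2t}\le1/Y\le1+4L^2e^{-2t}$. By Lemma 5.4, on $E$,

$$|K|\le\frac{Ce^{-t}}{1+L^2e^{-2t}}\le\frac C{2L},$$

with $C$ independent of $L$. Fix $L$ so large that $-\varepsilon_\infty^2/2\le p\le0$ on $E$. On $F$ we have $K\ge0$, and so $0\le p\le1$. The degree bound follows from (5.8).

On the half-arcs adjoining $\zeta_j$,

$$U=\varepsilon_\infty e^{-\beta_j}\frac{1+\Psi}{1+\Psi(\zeta_j)}\exp O(e^{-|\tau|}).$$

Also $\delta=|K|+O(K^2)$ on $E$, where $\Psi$ is smooth, and $\delta\le1/K$ on $F$. Hence, for $t\ge t_0$,

$$(1+\Psi)\delta\le\sigma\,(1+\Psi(\zeta_j))\,e^{-t-c_j}\big(2\mp2\cos2\pi\varphi_J+C\mathcal R\big), \tag{5.11}$$

with the upper sign on $E$.

Multiply (5.11) by $\sigma^{-1}h\,d\theta$, and use (3.1) and $e^{-t-|\tau|}=e^{-\Lambda}$. The $\tau$-integral of $\mathcal R$ over $\{t\ge t_0\}$ is $O(1)$. So is that of $\cos2\pi\varphi_J$, by partial integration, because $1/\ell_J$ is bounded and has bounded variation. The set where $t\le t_0$ has length $O(e^{-\Lambda})$, and $\delta\le1$ on it. Thus each of the two half-arcs adjoining $\zeta_j$ contributes at most

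$$\big(2\Lambda e^{-c_j}\Psi'(\zeta_j)/d_j+C\|h\|_{C^1}\big)e^{-\Lambda}.$$

Since $e^{-c_j}/d_j=M(\Psi)/\Psi(\zeta_j)$, the first estimate follows. The second follows in the same way from $(1+\Psi)\delta^2=O(e^{-2t})$. $\square$

It remains to restore the interpolation conditions. To first order, the price of a loss in modulus is its integral against a dual density.

**Lemma 5.6.** *(a) If $S$ satisfies (i) and (ii), and $\varepsilon=\varepsilon(S)$, then for every $\Psi\in\mathcal D$,*

$$\frac\varepsilon{\varepsilon_\infty}-1\ge\frac12\int_{\mathbb T}\Big(1-\frac{|S|^2}{W_\varepsilon^2}\Big)\Psi\,d\theta. \tag{5.12}$$

*(b) There is a constant $C$ with the following property. If $u$ is real and bounded, $\|u\|_1\le1/C$, and $\int u\Psi\,d\theta<-C\|u\|_1^2$ for all $\Psi\in\mathcal D$, then $\|TT_{\exp\hat u}\|<1$.*

*Proof.* (a) The function $f=S/Q_{\varepsilon_\infty}$ has $T_f=T$. For $x\in\mathcal X$, Lemma 3.1 gives

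$$\|x\|^2=\langle Tx,f_0x\rangle=\langle fx,f_0x\rangle\le\frac1{2\pi}\int|f||x|^2d\theta .$$

Hence $\int(|f|-1)\Psi\,d\theta\ge0$. On the other hand, since $\varepsilon\ge\varepsilon_\infty$,

$$|f|-1\le(\varepsilon/\varepsilon_\infty-1)1_E-(1-|S|/W_\varepsilon).$$

Now use $\int_E\Psi\,d\theta=1$ and $1-y\ge\frac12(1-y^2)$.

(b) Since $\hat u(z_k)=O(\|u\|_1)$, the operator $T'=TT_{\exp\hat u}$ satisfies

$$T'^*T'=T^*T+(T^*TT_{\hat u}+T_{\hat u}^*T^*T)+O(\|u\|_1^2).$$

On $\mathcal X$, the quadratic form of the middle term is $2\operatorname{Re}\langle\hat ux,x\rangle=\pi^{-1}\int u|x|^2d\theta$. First-order perturbation of the largest eigenvalue of a Hermitian matrix gives

$$\|T'\|^2=1+\max_{x\in\mathcal X,\ \|x\|=1}\frac1\pi\int u|x|^2d\theta+O(\|u\|_1^2).$$

The claim follows because $\int_E|x|^2d\theta\ge c$ for unit vectors $x$. $\square$

We can now prove the results of Section 4.

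*Proof of Theorem 4.1.* Let $\Psi$ maximize $M$ on $\mathcal D$. It is admissible by Lemma 3.1.

For the lower bound, let $S$ satisfy (i)–(iii), and put $\varepsilon=\varepsilon(S)$. We may assume that $\varepsilon-\varepsilon_\infty\le\Gamma\Lambda e^{-\Lambda}$. With $r=SS^*$, (5.1) defines a minorant of degree at most $2N$. Then (5.12), (5.2) and Proposition 5.1 give $\varepsilon-\varepsilon_\infty\ge\Gamma(\Lambda-C)e^{-\Lambda}$.

For the upper bound, differentiate $\log M$ along the segment from $\Psi$ to any $\Psi'\in\mathcal D$. As in the theory of $D$-optimal designs, this gives

$$\sum_j\Psi'(\zeta_j)/\Psi(\zeta_j)\le2m. \tag{5.13}$$

Let $\Lambda$ be a large real number, and take $p$ from (5.10). Define $r$ by (5.1), with

$$\varepsilon:=\varepsilon_\infty+(\Gamma\Lambda+C_1)e^{-\Lambda}$$

and a constant $C_1$ to be chosen. Then $\varepsilon_\infty^2/2\le r\le W_\varepsilon^2$, so that

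$$u:=\log\frac{W_{\varepsilon_\infty}}{\sqrt r}=\frac12\Big(1-\frac r{W_\varepsilon^2}\Big)+O(\delta^2)-1_E\log\frac\varepsilon{\varepsilon_\infty}.$$

By Proposition 5.5, $\|u\|_1=O(\Lambda e^{-\Lambda})$. By the same proposition, (5.2) and (5.13), for all $\Psi'\in\mathcal D$,

$$\int u\Psi'\,d\theta\le\big(C-C_1/\varepsilon_\infty+o(1)\big)e^{-\Lambda}, \tag{5.14}$$

where $C$ does not depend on $C_1$ or $\Psi'$. Fix $C_1>\varepsilon_\infty(C+1)$. Then Lemma 5.6(b) applies for all large $\Lambda$.

The outer function $Q=Q_{\varepsilon_\infty}e^{-\hat u}$ has $|Q|^2=r$. By the Fejér–Riesz theorem it is rational, of degree at most $\frac12\deg p$. We have just shown that $\|T_{w/Q}\|<1$. Adjoin one more node, and give it a value on the boundary of the disc of values attainable there by Schur interpolants of the data $w_k/Q(z_k)$. The enlarged problem has a unique solution $f$, which is a Blaschke product of degree $n+1$ [9].

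Now $S=fQ$ satisfies (i) and (ii), and $|S|^2=r$ on $\mathbb T$. Its level is at most $\varepsilon$, and its degree is at most $m\Lambda^2/\pi^2+C_2$. Its spectral zeros are the poles of $K$. Given $N$, we apply this construction with the parameter $\pi\sqrt{(N-C_2)/m}$. This differs from $\pi\sqrt{N/m}$ by $O(N^{-1/2})$, and (4.2) follows. $\square$

*Proof of Corollary 4.3.* Only the construction needs attention. The set $\mathcal D$ and the concave function $M$ are invariant under $\Psi(z)\mapsto\Psi(\bar z)$, so there is a symmetric maximizer. Conjugation interchanges odd and even edges and changes the sign of $\tau$. We may thus take $\ell_{\bar J}(\tau)=\ell_J(-\tau)$, and the rounding which leads to (5.8) preserves this relation.

Then $K_0(\bar z)=K_0(z)$ on $\mathbb T$, and the $\beta_j$ may be taken equal at conjugate edges. Hence $r$ is symmetric and $Q$ is real. If the adjoined node and value are chosen real, then $f$ is real by uniqueness. $\square$

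*Proof of Theorem 4.4.* Define $p$ by (5.1), with $r=S_NS_N^*$ and $\varepsilon=\varepsilon(S_N)$. Applying (5.12) with a strictly positive $\Psi\in\mathcal D$ gives $\int\delta\,d\theta\le\eta$, where $\eta=e^{-\Lambda+o(\Lambda)}$. The function

$$f:=-\frac p{(1-p)\kappa}$$

is finite and nonnegative on $E$, and $\int_Ef\,d\nu\le\eta$. All but $O(1)$ of its poles are spectral zeros. Let $G$ and $A$ be as in Lemma 5.2. By (5.4) and Markov's inequality, we have $A\le\eta$ and $1-p\le\eta|\kappa|$ on $F$, outside a set of $\nu$-measure at most two.

Fix $0<a_1<a_2<1$. Let $F'$ be the part of the half-arc of $F$ adjoining $\zeta_j$ on which $a_1\Lambda\le|\tau|\le a_2\Lambda$. At the nonexceptional points of $F'$ we have $p\ge\frac12$ for large $N$, and so $e^G\ge|f|/A\ge(2\eta^2\kappa^2)^{-1}$. Thus $G\ge2t-o(\Lambda)$ at these points, and

$$\int_{F'}G\,d\nu\ge\big((1-a_1)^2-(1-a_2)^2-o(1)\big)\Lambda^2. \tag{5.15}$$

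By (5.3), each pole contributes at most $\pi^2$ to this integral. Fix $a_0<a_1$ and $a_3>a_2$, with $a_0>0$, and suppose that $b$ lies outside the annulus $e^{-a_3\Lambda}<|b-\zeta_j|<e^{-a_0\Lambda}$. Let $\xi$ be a Möbius map taking the component of $E$ containing $\zeta_j$ onto $[-\infty,0]$, with $\xi(\zeta_j)=0$. By domain monotonicity, for $x\in F'$,

$$g_E(x,b)\le\log\left|\frac{\sqrt{\xi(x)}+\overline{\sqrt{\xi(b)}}}{\sqrt{\xi(x)}-\sqrt{\xi(b)}}\right|=O(e^{-c\Lambda}).$$

All such poles together contribute $o(1)$. Hence the annulus contains at least $\big((1-a_1)^2-(1-a_2)^2-o(1)\big)N/m$ spectral zeros.

Let $(a_1,a_2)$ exhaust $(a,1)$ and $(0,a)$ in turn. The disc in the theorem then contains at least $((1-a)^2-o(1))N/m$ spectral zeros. The rest of a small fixed neighborhood of $\zeta_j$ contains at least $(1-(1-a)^2-o(1))N/m$. These $4m$ lower bounds add up to $2N-o(N)$, so each is asymptotically an equality. $\square$

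*Proof of Theorem 4.5.* Pass to the disc by $\omega=\omega_c\tan\frac\theta2$. Then $E=\{|\theta|\le\pi/2\}$ and $d\omega=2\omega_c\Psi\,d\theta$, where $\Psi=|1+z|^{-2}$. This weight is admissible, and $\int_E\Psi\,d\theta=M(\Psi)=1$.

Put $\varepsilon_\infty:=\rho_\infty$. If $|\rho|\le W_\varepsilon$, then (2.1) is equivalent to

$$\int\log(W_\varepsilon/|\rho|)\,\Psi\,d\theta\le\log(\varepsilon/\varepsilon_\infty).$$

This implies (5.12), so the lower bound follows as before. For the upper bound, take $\rho=Q$ from the symmetric construction, with $\Gamma=4(1-\rho_\infty^2)$. Then (2.1) reads $\int u\Psi\,d\theta\le0$. This is (5.14) with $\Psi'=\Psi$, which is obtained from Proposition 5.5 with $h=\Psi/(1+\Psi)$. $\square$

## 6. Computational procedure

The proof of Theorem 4.1 yields a design method which requires no search over spectral zeros. Its input is a large parameter $\Lambda$, and its output has degree at most $m\Lambda^2/\pi^2+O(1)$.

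*Step 1.* Find $\varepsilon_\infty$ by bisection, testing the Pick matrix of the values $w_k/Q_\varepsilon(z_k)$. Compute $\mathcal X$, and maximize the concave function $\sum_j\log\Psi(\zeta_j)$ over $\mathcal D$. This gives $\Gamma$ and the $c_j$.

*Step 2.* Place double spectral zeros at the points $x_J(k-\frac12)$, $J\subset F$. By (5.7), as long as $|\tau|\ge1$, the $k$th such point counted from the edge $\zeta_j$ is given by

$$|\tau|=\Lambda+c_j-\sqrt{1+(2k-1)\pi^2}. \tag{6.1}$$

The interpolation data enter (6.1) only through the shifts $c_j$.

*Step 3.* Form $K_0$ from (5.9). On the half-arc of $F$ adjoining $\zeta_j$, choose a point at which $\varphi_J$ is an integer and $|\tau|=\Lambda/2+O(1)$, and take $\beta_j=\log K_0-t-c_j$ there. This changes the $\beta_j$ of Lemma 5.4 by $O(\Lambda^{-2})$, which is absorbed in $\mathcal R$. Form $p$ from (5.10), increasing $L$ until $-\varepsilon_\infty^2/2\le p\le0$ on $E$.

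*Step 4.* For $\varepsilon=\varepsilon_\infty+(\Gamma\Lambda+C_1)e^{-\Lambda}$, factor $\varepsilon^2+(1-\varepsilon^2)p=QQ^*$ and test the Pick matrix of the values $w_k/Q(z_k)$. Increase $C_1$ until this matrix is positive definite. For large $\Lambda$ this happens at a bounded value of $C_1$. Interpolate these values by a Blaschke product $f$ of degree $n+1$, and set $S=fQ$.

**Example 1: Sensitivity minimization (continued).** Take the plant $1/(z-2)$ and the bound $\alpha=2.5$ used in [4]. Then $S(0)=0.4$ and $S(\frac12)=0$. Let $E=\{|\theta|\le\theta_0\}$, where $0<\theta_0<\pi$. The Schwarz lemma gives $\varepsilon_\infty=0.8^{\pi/\theta_0}$. The space $\mathcal X$ consists of the constants, so $\Psi=1/(2\theta_0)$ and $M(\Psi)=\sin\theta_0/\theta_0$. Therefore

$$\varepsilon_N=\varepsilon_\infty+4\pi(1-\varepsilon_\infty^2)\frac{\sin\theta_0}{\theta_0}\big(\sqrt N+O(1)\big)e^{-\pi\sqrt N}.$$

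**Example 2: Maximal power transfer (continued).** The guaranteed gain falls short of its ideal value $1-\varepsilon_\infty^2$ by $2\varepsilon_\infty\Gamma(\Lambda+O(1))e^{-\Lambda}$. For a real network, a low-pass band has $m=1$ and a band-pass specification has $m=2$. By Corollary 4.2, the latter asymptotically requires twice the degree for the same small tolerance, whatever the load.

## 7. Conclusions

For fixed nondegenerate scalar interpolation data and a pass band of finitely many arcs, we have found the asymptotic price of the degree constraint, including its constant. We have also given a choice of spectral zeros which is optimal up to a bounded number of additional states.

The results concern large $N$ and specifications with two levels. The bounded terms depend on the data and have not been estimated numerically. The sharp constant for specifications with three or more levels is not determined here.

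## Appendix A. Proofs of deferred lemmas

*Proof of Lemma 3.1.* The first part is Sarason's argument [15]. Let $f_0$ be a Schur function with $T_{f_0}=T$. For nonzero $x\in\mathcal X$ we have $\|x\|=\|Tx\|\le\|f_0x\|\le\|x\|$. Hence $f_0x=Tx\in\mathcal H(B)$ and $|f_0|=1$ on $\mathbb T$. Thus $f_0=Tx/x$ is rational and inner.

If $x(\zeta)=0$ for some $\zeta\in\mathbb T$, then both $x/(z-\zeta)$ and $f_0x/(z-\zeta)$ belong to $\mathcal H(B)$, so $x/(z-\zeta)\in\mathcal X$. After finitely many such divisions we reach an element of $\mathcal X$ with no zeros on $\mathbb T$. $\square$

*Proof of Lemma 5.3.* The function $\log s$ maps $\overline{\mathbb C}\setminus E$ onto the strip $|\operatorname{Im}y|<\pi$ as an $m$-sheeted branched covering. The preimage of the real axis is the interior of $F$.

Summation over the fibers turns $g_E(\cdot,b)$ into the Green function of the strip with pole $\log s(b)$. The integral of this function along the real axis is $2\pi$ times the Green function of the interval $(-\pi,\pi)$, evaluated at $0$ and $\arg s(b)$. This equals $\pi(\pi-|\arg s(b)|)$.

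Likewise, the fiber sum of $A$ is the bounded harmonic function in the strip whose values on both boundary lines are the fiber sums of $f$. By the Poisson formula for the strip, its restriction to the real axis is the convolution of these values with $k$. Fubini's theorem gives (5.4). The remaining statements follow on replacing $s$ by $-s$. $\square$

*Proof of Lemma 5.4.* Fix $z\in\mathbb T$, not a zero or pole of $K_0$, with $\tau_0=\tau(z)$ and $t=\Lambda-|\tau_0|\ge t_0$. For an arc $J$ put $f(u)=\log|z-x_J(u)|$. Let $D_J$ be the quadrature sum of unit step for $f$ on $[0,n_J]$, minus the integral of $f$. We use the trapezoidal rule if $J\subset E$ and the midpoint rule if $J\subset F$.

The points $x_J(0)$ and $x_J(n_J)$ lie within $O(e^{-\Lambda})$ of the edges, so moving them to the edges changes $f$ by $O(e^{-t})$. Hence

$$\log|K_0(z)/\gamma|=H(z)+2\sum_{J\subset E}D_J-2\sum_{J\subset F}D_J+O(e^{-t}), \tag{A.1}$$

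where

$$H(z):=\frac2{\pi^2}\Big(\sum_{J\subset E}-\sum_{J\subset F}\Big)\int_{I_J}\log|z-z_J(\tau)|\,\ell_J(\tau)\,d\tau .$$

*The quadrature errors.* We have $|z_J'|\asymp e^{-|\tau|}$, and the higher derivatives of $z_J$ are $O(e^{-|\tau|})$. Unless $z\in J$ and $|\tau-\tau_0|<\frac14$, we also have $|z-z_J(\tau)|\ge c(e^{-|\tau|}+e^{-|\tau_0|})$. Furthermore $d/du=\pi^2\ell_J^{-1}d/d\tau$, where $\ell_J=\Lambda-|\tau|+O(1)$ is at least one and has bounded derivatives. It follows that, with the same exception,

$$f^{(k)}(u)=O\big(\ell_J^{-k}\min(1,e^{\ell_J-t})\big),\qquad1\le k\le4. \tag{A.2}$$

By the Euler–Maclaurin formula, the error of either rule is bounded by a constant times the sum of $\int|f^{(4)}|\,du$ and the end values of $|f'|$ and $|f'''|$. For a function satisfying (A.2) throughout, this is

$$O(e^{-t})+O\Big(\int_{I_J}\ell_J^{-3}\min(1,e^{\ell_J-t})\,d\tau\Big)=O(t^{-2}).$$

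Thus $D_J=O(t^{-2})$ if $z\notin J$.

Suppose now that $z=x_J(u_0)$, and put $y=20(u-u_0)/t$. For large $t_0$, the interval $|y|\le1$ contains $|\tau-\tau_0|\le\frac14$ and is contained in $|\tau-\tau_0|\le1$, which lies in $I_J$. On it, $e^{|\tau_0|}(x_J(u)-z)/y$ is bounded away from zero and has four bounded derivatives in $y$.

Let $\psi(y)=\chi(y)\log|y|$, where $\chi$ is a smooth even cutoff, supported in $[-1,1]$ and equal to one near the origin. Then $f(u)-\psi(y)$ satisfies (A.2) throughout, so its quadrature error is $O(t^{-2})$. As for $\psi$, we have

$$\int\psi(y)e^{-2\pi iy\xi}dy=-\frac1{2|\xi|}+O(|\xi|^{-3}),$$

since $(1-\chi)\log|y|$ has an integrable third derivative. By Poisson summation, the trapezoidal error for $\psi(y)$ is

$$-\sum_{k\ge1}\frac{\cos2\pi ku_0}k+O(t^{-2})=\log|2\sin\pi u_0|+O(t^{-2}).$$

For the midpoint rule, $u_0$ is shifted by $\frac12$. Hence, for $z\in J$,

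$$D_J=\begin{cases}\log|2\sin\pi\varphi_J|+O(t^{-2})&\text{if }J\subset E,\\ \log|2\cos\pi\varphi_J|+O(t^{-2})&\text{if }J\subset F.\end{cases} \tag{A.3}$$

*The potential $H$.* Call a function of $z$ *tame* if, for each edge, it equals one bounded constant plus $O(e^{-|\tau_0|})$ on both half-arcs adjoining that edge. For $y\ge0$, let $a_j(y)\in E$ and $b_j(y)\in F$ be the points with $|\tau|=y$ on the half-arcs adjoining $\zeta_j$, and put

$$\Delta_j(z,y):=\log\left|\frac{z-a_j(y)}{z-b_j(y)}\right|.$$

The logarithmic potential of a bounded density on $\{|\tau|\le1\}$ is tame. Also, $\Delta_j=O(e^{|\tau_0|-y})$ for $y\ge\Lambda+c_j-1$. Therefore

$$\frac{\pi^2}2H(z)=\sum_j\int_0^\infty\Delta_j(z,y)(\Lambda+c_j-y)\,dy+\text{tame}+O(e^{-t}). \tag{A.4}$$

Consider first the coefficient of $\Lambda$. For odd $j$, the points $a_j(y)$ are the solutions of $s=-e^{-y}$, and the $b_j(y)$ are those of $s=e^{-y}$. For even $j$ the same holds with $e^y$. Comparing zeros and poles, and using $\int_{\mathbb R}\log\coth\frac{|y|}2\,dy=\pi^2/2$, we obtain

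$$\sum_j\int_0^\infty\Delta_j\,dy=C_0+\int_{\mathbb R}\log\left|\frac{s(z)+e^y}{s(z)-e^y}\right|dy=C_0\pm\frac{\pi^2}2 .$$

Here $C_0$ is a real number independent of $z$, and the plus sign holds on $F$.

Now consider the terms with the factor $c_j-y$, and let $z$ lie on a half-arc adjoining $\zeta_i$. The terms with $j\ne i$ are bounded on these half-arcs and Lipschitz near $\zeta_i$, so they are tame.

For $j=i$, use the coordinate $\xi=s^{\pm1}$ which vanishes at $\zeta_i$. The quotient $(z-z')/(\xi(z)-\xi(z'))$ is smooth and nonzero for $z,z'$ in the closure of the two half-arcs. Hence

$$\Delta_i(z,y)=\pm\log\coth\tfrac12\big|y-|\tau_0|\big|+O(e^{-y}),$$

where the derivative of the remainder with respect to $z$ is also $O(e^{-y})$. The remainder contributes a tame function. The main term is even about $y=|\tau_0|$, so it contributes $\pm\frac{\pi^2}2(c_i-|\tau_0|)+O(e^{-|\tau_0|})$. Altogether,

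$$H(z)=\pm(t+c_i)+\frac{2C_0\Lambda}{\pi^2}+\beta_i+O(e^{-t}+e^{-|\tau_0|}),\qquad\beta_i=O(1).$$

With $|\gamma|=\exp(-2C_0\Lambda/\pi^2)$, the two formulas of the lemma follow from (A.1) and (A.3).

*The bound near the edges.* Let $z\in E$ adjoin $\zeta_j$, with $t\le t_0$. On the half-arc of $F$ adjoining $\zeta_j$, choose $z'$ such that $\varphi_J$ is an integer and $t_0\le t(z')\le t_0+C$. Then $K_0(z')=O(1)$ by what we have proved, and $|z-z'|=O(e^{-\Lambda})$.

For each zero $x\in E$ of $K_0$ other than an edge, and each pole $x'\in F$,

$$\frac{|z-x|}{|z'-x|}\le1+Ce^{-t(x)},\qquad\frac{|z'-x'|}{|z-x'|}\le1+Ce^{-t(x')}.$$

For the $2m$ edges, the first ratio is bounded. The number of nodes per unit of $\tau$ is $O(\ell_J)$, so the sum of $e^{-t}$ over all nodes is $O(1)$. Hence $|K_0(z)|\le C|K_0(z')|\le C$. $\square$
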